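# Fast Gaussian Mean Shift with Relative Error Despite Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-tree mean shift bounds the relative error of a signed mean vector, and its pruning weakens when the terms of that vector cancel. We show that for the Gaussian kernel this slowdown is avoidable: a randomized reduction obtains the same guarantee from approximate *positive* kernel sums. For $N$ points in dimension $N^{o(1)}$ and tolerance $N^{-o(1)}$, the first iteration from the data takes $N^{1.173+o(1)}$ real operations, with no other assumption on the data. Any $N^{o(1)}$ iterations take $N^{1.692+o(1)}$ operations if the diameter is $N^{o(1)}$ bandwidths, and $N^{1+o(1)}$ if it is bounded. For the Epanechnikov kernel, a single iteration at bounded diameter needs $N^{2-o(1)}$ time under the Orthogonal Vectors conjecture.

## 1 Introduction

This paper studies the cost of computing mean shift (MS) with relative error. MS clusters data by repeatedly replacing each query $x$ with a kernel-weighted mean $m(x)$ of $N$ reference points. With $N$ queries, a direct iteration takes quadratic time. Wang, Lee, Gray and Rehg (2007) introduced dual-tree mean shift (DT-MS), which guarantees

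$$|\hat m(x)-m(x)|\le\tau\,|m(x)|\quad\text{for every query }x. \tag{1}$$

Unlike a density estimate, the numerator of $m(x)$ is a signed sum, and it can be arbitrarily small compared with its terms. The finite-difference rule of DT-MS prunes a pair of nodes only when their kernel values agree to within a quantity proportional to this numerator. Sampling has the same difficulty, since its error scales with the terms and not with their sum.

We ask whether *cancellation makes guarantee (1) inherently expensive*. The answer is different for the two kernels on which DT-MS was tested. We make three contributions.

1. **A reduction for the Gaussian kernel.** We reduce (1) to positive kernel summation, with an overhead independent of the amount of cancellation (Theorem 1). The reduction is randomized and applies to MS started at the data. It yields the running times in Table 1. To our knowledge these are the first subquadratic worst-case bounds for (1).
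2. **A guarantee that does not depend on the origin.** At $k$ times the cost, the error is also at most $\tau$ times the radius of the smallest ball about $m(x)$ holding $N/k$ of the means. Errors therefore shrink as clusters contract (Corollary 1).
3. **Conditional lower bounds.** Under the Orthogonal Vectors conjecture, quadratic time returns if we use the Epanechnikov kernel or demand relative error in each coordinate. The factor $k$ is also essentially optimal (Theorems 2 and 3).

**Table 1:** Real operations sufficient for (1) with the Gaussian kernel. The dimension $D$, the number of iterations $T$ and $1/\tau$ are $N^{o(1)}$. Diameters are in bandwidths. Starred entries need either diameter $N^{o(1)}$ or an extra additive error $2^{-L}$, for any chosen $L=N^{o(1)}$.

| Data | First iteration | $T$ iterations |
|---|---|---|
| arbitrary | $N^{1.173+o(1)}$ | $N^{1.692+o(1)}$ * |
| fixed dimension | $N^{1+o(1)}$ | $N^{1+o(1)}$ * |
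| diameter $o(\sqrt{\log N})$ | $N^{1+o(1)}$ | $N^{1+o(1)}$ |

### 1.1 Mean shift

Let $X_R=\{x_1,\dots,x_N\}\subset\mathbb R^D$ be the reference set, with repetitions allowed. The query set $X_Q$ is initialized as $X_R$. We scale the bandwidth to 1. Until Section 3 the kernel is $K(x,y)=e^{-|x-y|^2/2}$. MS (Fukunaga & Hostetler, 1975; Cheng, 1995) iterates $x\leftarrow m(x)$, where

$$f(x)=\sum_iK(x,x_i),\qquad p_i(x)=\frac{K(x,x_i)}{f(x)},\qquad m(x)=\sum_ip_i(x)\,x_i .$$

We write $f_S$ and $m_S$ for the sum and mean formed from an index set $S$. Norms are Euclidean. The $L_1$ form of (1) used by Wang et al. follows on replacing $\tau$ with $\tau/\sqrt D$. Upper bounds count exact real operations, including exponentials.

We need a form of the standard ascent bound (cf. Fashing & Tomasi, 2005).

**Lemma 1.** *For nonempty $S$ and all $x,x'$,*

$$f_S(x')\ge f_S(x)\exp\left(\tfrac12|m_S(x)-x|^2-\tfrac12|m_S(x)-x'|^2\right).$$

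*In particular, $|m_S(x)-x|^2\le2\ln(N/f_S(x))$.*

**Proof:** The function $\ln(K(x',y)/K(x,y))$ is affine in $y$, so Jensen's inequality gives the first claim. For the second, take $x'=m_S(x)$ and use $f_S\le N$. □

Put $r=\sqrt{2\ln(2N)}$. Then $f(x)\ge1/2$ implies $|m(x)-x|\le r$.

### 1.2 Previous acceleration methods

Wang et al. (2007) prove (1) for their pruning rule but give no running-time bound. Later analyses of dual-tree kernel summation treat positive sums under conditions on the data (Curtin et al., 2015).

Series expansions give additive error. The fast Gauss transform (Greengard & Strain, 1991) reaches error $2^{-L}$ at cost $(L+\log N)^{O(D)}$ per point. In fixed dimension, then, our gain for (1) is only that the cost no longer depends on how small $|m(x)|$ is. The main gain is in high dimension. Polynomial methods reach error $1/\mathrm{poly}(N)$ in almost linear time for $D=O(\log N)$ and small diameter, but high precision in general is conditionally quadratic (Backurs et al., 2017; Aggarwal & Alman, 2022).

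Hashing gives relative error for positive sums in any dimension (Charikar & Siminelakis, 2017; Charikar et al., 2020). The closest results to ours use it to multiply a kernel matrix by a *nonnegative* vector with relative error (Backurs et al., 2021; Shah et al., 2025). Shah et al. also give evidence that mixed signs require quadratic time. Fast methods that allow signs measure their error against norms of the inputs (Zandieh et al., 2023; Indyk et al., 2025), which does not imply (1).

Several of our tools are borrowed. Expanding about an exactly evaluated point and sampling the remainder is a standard control variate (Johnson & Zhang, 2013; Bardenet et al., 2017; Gower et al., 2018). We also use leverage scores, both for sampling (Drineas et al., 2006) and for isolating heavy terms (Kannan et al., 2025), together with self-concordance-type estimates (Bach, 2010) and random pivoting (Hoare, 1961). The new point is that the remainder can be charged to the *answer*, with no assumption on conditioning.

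## 2 Pivot-based mean shift

**Positive summation.** Our black box is a *summation structure of cost $Q$*. Given an index set $S$ and $\epsilon,\nu\in(0,1]$, it answers any fixed query $x$ with

$$|\hat f_S(x)-f_S(x)|\le\epsilon\,(f_S(x)+\nu) \tag{2}$$

with probability at least $2/3$. Building it costs $|S|\,Q(\nu)$ and a query costs $Q(\nu)$, up to factors polynomial in $D$, $1/\epsilon$ and $\log(N/\nu)$. We use three known instances.

- In any dimension, $Q(\nu)=(N/\nu)^{0.173+o(1)}$. This is due to Charikar et al. (2020). We use the form quoted by Shah et al. (2025), with their additive parameter set to $\epsilon\nu/N$.
- In fixed dimension, the fast Gauss transform gives $Q(\nu)=\log^{O(D)}(2N/\nu)$.
- If all query–reference distances are at most $B$, uniform sampling gives $Q(\nu)=e^{B^2/2}$.

Taking medians reduces the failure probability at logarithmic cost. We always use fresh randomness after the relevant queries have been fixed. By a union bound we may therefore assume that all estimates succeed.

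Until Theorem 1, fix $0<\delta\le1/8$ and

$$R\ge\Gamma\sqrt{\ln(ND/\delta)}, \tag{3}$$

where $\Gamma$ is a large absolute constant. In particular, $R$ is a large multiple of $r$. The letter $P$ denotes a fixed polynomial in $D$ and $R$ that may change from line to line. The parameter $\epsilon$ is $\delta$ divided by a sufficiently large such polynomial.

**Lemma 2.** *At the cost of a summation structure, up to a factor $\mathrm{poly}(D,R,1/\delta)$, one can estimate:*

*(a) $\sum_{i\in S}a_iK(x,x_i)$ within $R\epsilon(f_S(x)+\nu)$, for fixed weights $|a_i|\le R$;*

*(b) $m(x)$ within $\delta$, whenever $f(x)\ge1/2$.*

**Proof:** (a) Write $a_i/R=\sum_{j=1}^b\pm2^{-j}$ up to an error $2^{-b}\le\epsilon/3$. Each digit splits $S$ into two sets. Apply (2) to these $2b$ sets with accuracy $\epsilon/3$.

(b) For each coordinate, divide space into slabs of width $R$. We estimate that coordinate of $\sum_iK(x,x_i)(x_i-x)$. Apply (a) and (2) in the slab of $x$ and its two neighbors, measuring the coordinate from each slab's edge. The other slabs contribute at most $NRe^{-R^2/2}$. Divide by $\hat f(x)=(1\pm3\epsilon)f(x)$ and add $x$. The error is $O(\sqrt D R(\epsilon+Ne^{-R^2/2}))\le\delta$. □

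### 2.1 From additive to relative error

We evaluate the mean exactly at a few queries $z$, called *pivots*, and estimate $m(x)-m(z)$ for the others. We must bound the cancellation in this difference, estimate it with relative error, choose good pivots, and keep the method valid as the queries move.

**Bounding the cancellation.** Fix a pivot $z$ and a query $x$. Write

$$u=x-z,\quad\Delta=m(x)-m(z),\quad p_i=p_i(z),\quad y_i=x_i-m(z),\quad t_i=\langle y_i,u\rangle .$$

Let $\Sigma=\sum_ip_iy_iy_i^\top$ and $\phi(t)=e^t-1-t\ge0$. Put $\Phi=\sum_ip_i\phi(t_i)$ and $Z=1+\Phi$.

**Lemma 3.** *We have*

$$Z\Delta=\Sigma u+\sum_ip_i\phi(t_i)\,y_i,\qquad\Phi\le Z\,|\Delta|\,|u| . \tag{4}$$

**Proof:** Since $\sum_ip_iy_i=0$, we have $Z=\sum_ip_ie^{t_i}$ and $p_i(x)=p_ie^{t_i}/Z$. Hence $Z\Delta=\sum_ip_ie^{t_i}y_i$, which gives the identity. Because $te^t\ge e^t-1$,

$$Z\langle\Delta,u\rangle=\sum_ip_it_ie^{t_i}\ge Z-1=\Phi .\qquad\square$$

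The term $\Sigma u$ can hide arbitrarily severe cancellation, but it is a $D\times D$ product that we compute exactly. The remaining terms have nonnegative coefficients whose total is controlled by the answer. This works because the vectors being averaged are the same vectors that appear in the exponent.

To absorb the additive term $\nu$ in (2), we need separated queries to have separated means. Call $x$ **$\nu$-deep** if $f(x)\ge1/2$ and, for every unit vector $e$,

$$f_S(x)\ge\nu\qquad\text{for }S=\{i:\langle x_i-x,e\rangle\ge-1/(4R)\}.$$

Every reference point is 1-deep because of its own kernel weight.

**Lemma 4.** *Suppose that $x,z$ are $\nu$-deep and $|u|\ge1/R$, or that they are reference points and $\nu=1$. Then*

$$f(x)\,|\Delta|\ge\frac{\nu}{32}\min(1,|u|)^3 .$$

**Proof:** Assume $u\ne0$ and put $a=|u|^2/4$. We have

$$\langle\Delta,u\rangle=\sum_i(p_i(x)-p_i(z))\ln\frac{p_i(x)}{p_i(z)},$$

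and every term is nonnegative.

Suppose first that $f(x)\le f(z)$. In either case of the lemma, the set $S=\{i:\langle x_i-x,u\rangle\ge-a\}$ has $f_S(x)\ge\nu$. For $i\in S$,

$$\ln\frac{p_i(x)}{p_i(z)}\ge\langle x_i-x,u\rangle+\tfrac12|u|^2\ge a .$$

Thus $\langle\Delta,u\rangle\ge\nu a(1-e^{-a})/f(x)$. If $f(z)<f(x)$, exchanging $x$ and $z$ gives a stronger bound. Finish with Cauchy–Schwarz and $1-e^{-a}\ge\min(1,|u|)^2/8$. □

**Estimating a difference.** Put $\beta=e^{-R^2/4}$.

**Lemma 5.** *Let $z$ be $\nu$-deep. After preprocessing of cost $NQ(\nu)$, any $\nu$-deep query $x$ can be answered at cost $Q(\nu)$ with a vector $\hat m_z(x)$ such that*

$$|\hat m_z(x)-m(x)|\le\delta\min(1,|\Delta|)+\beta . \tag{5}$$

*Costs omit factors $\mathrm{poly}(D,R,1/\delta,\log(1/\nu))$. The term $\beta$ can be replaced by $0$ if $x,z\in X_R$ or if $\operatorname{diam}X_R\le R$.*

**Proof:** Compute $m(z)$, $\Sigma$ and $\ell_i=y_i^\top\Sigma^+y_i$ exactly. If $u=0$ or $\Sigma=0$, return $m(z)$. If $|u|\ge3r$, then $|\Delta|\ge r\ge1$ and Lemma 2(b) suffices.

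Otherwise $|\Delta|\le5r\le R$, so it is enough to achieve error $\delta|\Delta|/R+\beta$. Put $\sigma^2=u^\top\Sigma u$ and $\rho=\max(R,1/|u|)$. Every $y_i$ lies in the range of $\Sigma$, so

$$t_i^2\le\ell_i\sigma^2,\qquad\sum_ip_i\ell_i=\operatorname{rank}\Sigma\le D .$$

Also $\rho|u|\le R^2$. We divide the indices into three classes:

- *far*, if $|y_i|>\rho$;
- *heavy*, if not far, $|u|>1/R$ and $\ell_i\sigma^2>1$;
- *light*, otherwise.

We estimate the sum in (4) class by class.

*Light indices.* These satisfy $|t_i|\le1$, either because $\ell_i\sigma^2\le1$ or because $\rho|u|=1$. Hence $\phi(t_i)\le t_i^2\le\ell_i\sigma^2$. Sample $i$ with probability $q_i=p_i\ell_i/\operatorname{rank}\Sigma$. Return $p_i\phi(t_i)y_i/q_i$ if $i$ is light, and $0$ otherwise. Indices with $q_i=0$ have $y_i=0$, so this estimator is unbiased. Its norm is at most $D\rho\sigma^2$. By Hoeffding's inequality, averaging $\tilde O(D/\epsilon^2)$ samples gives error at most $\epsilon D\rho\sigma^2$.

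*Heavy indices.* If there are any, then $\rho=R$. During preprocessing, sort the indices with $|y_i|\le R$ by decreasing $\ell_i$. For every query, the heavy set $H$ is a prefix of this list. Store the prefix sums of $p_iy_i$ and $p_iy_iy_i^\top$. On each dyadic block of the list, build the structure of Lemma 2(a) for each coordinate of $y_i$.

The ratio $\kappa=p_ie^{t_i}/K(x,x_i)=Z/f(x)$ does not depend on $i$, so it can be computed exactly from one index. Now

$$\sum_{H}p_i\phi(t_i)y_i=\kappa\sum_HK(x,x_i)y_i-\sum_Hp_iy_i-\Big(\sum_Hp_iy_iy_i^\top\Big)u .$$

The last two terms are known exactly. The set $H$ is a union of at most $\log_2(2N)$ blocks, so we obtain the first term with error at most

$$\epsilon\sqrt D\,R\,\big(\kappa f_H(x)+\kappa\nu\log_2(2N)\big).$$

We have $e^t\le2+2\phi(t)$ for all $t$, and $\sum_Hp_i\le\sigma^2\sum_ip_i\ell_i\le D\sigma^2$. Therefore

$$\kappa f_H(x)=\sum_Hp_ie^{t_i}\le2D\sigma^2+2\Phi .$$

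Lemma 4 gives $\kappa\nu\le32R^3Z|\Delta|$. The heavy error is thus at most $\epsilon P(\rho\sigma^2+\rho\Phi+Z|\Delta|)$.

*Far indices.* We drop these. Since $\phi(t)\le t^2e^{|t|}$, the error is at most

$$\omega=|u|^2\sum_{\text{far}}p_i|y_i|^3e^{|t_i|}.$$

Here $p_i\le2e^{-(|y_i|-r)^2/2}$ and $|t_i|\le3r|y_i|$. Using $2N=e^{r^2/2}$ and (3),

$$4\omega\le36r^2e^{r^2/2}\sup_{s>\rho}s^3e^{-s^2/2+4rs}\le e^{-\rho^2/4}. \tag{6}$$

*Total error.* Lemma 3 gives $\rho\Phi\le R^2Z|\Delta|$. Indices that are not far satisfy $|t_i|\le R^2$. The elementary inequality $\phi(t)\ge t^2/(2+|t|)$ then gives

$$\rho\sigma^2\le(2+R^2)\rho\Phi+\omega .$$

Adding the exact term $\Sigma u$ to our estimates, we obtain a vector $\hat G$ with

$$|\hat G-Z\Delta|\le\epsilon PZ|\Delta|+2\omega .$$

Let $\hat Z=\kappa\hat f(x)=(1\pm3\epsilon)Z$, and return $m(z)+\hat G/\hat Z$. Since $Z\ge1$, our choice of $\epsilon$ makes the error at most

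$$\frac{\delta}{2R}|\Delta|+4\omega .$$

With (6), this proves (5).

If $\operatorname{diam}X_R\le R$, there are no far indices and $\omega=0$. If $x,z\in X_R$, Lemma 4 gives $|\Delta|\ge1/(32N\rho^3)$. Then (3) and (6) give

$$4\omega\le\frac{\delta}{64N\rho^4}\le\frac{\delta}{2R}|\Delta| .$$

In both cases $\beta$ is unnecessary. □

**Choosing the pivots.** A pivot $z$ yields relative error for every query with $|m(x)|\ge|m(z)|$. A random pivot therefore serves about half of the queries, and we can repeat on the rest. We never need to know how small the means are.

Further random pivots give the guarantee that does not depend on the origin. For $1\le k\le N$, define

$$s_k(x)=\min\{s:\ |m(x')-m(x)|\le s\text{ for at least }N/k\text{ queries }x'\}.$$

---

**Algorithm 1** PIVOT-MS$(X_Q,X_R,\tau,k)$

1. Set $\delta=\tau/8$ and $A=X_Q$. Set $\beta=0$ if $X_Q=X_R$ or $\operatorname{diam}X_R\le R$.
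2. While $A\ne\emptyset$:
   - draw $z$ uniformly from $A$, and compute $\hat m_z(x)$ for all $x\in A$;
   - remove from $A$ every $x$ with $|\hat m_z(x)|\ge|m(z)|/2-\beta$.
3. Draw $\tilde O(k)$ pivots uniformly from $X_Q$. For each, compute $\hat m_z(x)$ for all $x\in X_Q$.
4. For each $x$, return the computed $\hat m_z(x)$ that minimizes $|\hat m_z(x)-m(z)|$.

---

**Maintaining the depth.** After the first iteration the queries are no longer reference points. They remain deep, with a smaller $\nu$.

**Lemma 6.** *If $f(x'),f(x)\ge1/2$ and $|x-m(x')|\le1/(8R)$, then $x$ is $(4NR^2)^{-3}$-deep.*

**Proof:** Fix a unit vector $e$, and let $S$ be the corresponding set in the definition of depth. Indices outside $S$ satisfy $\langle x_i-m(x'),e\rangle<-1/(8R)$. These inner products average to zero over all $i$ under the weights $p_i(x')$, so $S$ is nonempty.

Put $\alpha=f_S(x')/f(x')$ and $a=|m_S(x')-x'|$. The zero average and Lemma 1 give

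$$\alpha(a+r)\ge\frac{1-\alpha}{8R},\qquad a^2\le r^2+2\ln(1/\alpha).$$

If $\alpha\le R^{-3}$, then $\alpha(a+r)\le R^{-3}(2r+\sqrt{6\ln R})<1/(16R)$, a contradiction. So $\alpha>R^{-3}$ and $a^2\le r^2+6\ln R$.

Let $v=|x-x'|\le r+1/(8R)$, so that $v^2\le r^2+1$. By Lemma 1,

$$f_S(x)\ge f_S(x')\,e^{-av-v^2/2}\ge\tfrac12R^{-3}e^{-a^2/2-v^2}\ge\frac{(2N)^{-3}}{2eR^6}\ge(4NR^2)^{-3}.\qquad\square$$

**Theorem 1.** *Let the kernel be Gaussian, let $X_Q=X_R$ initially, and let $0<\tau<1$ and $1\le k\le N$. Each of the following holds with probability at least $1-1/N$.*

*(i) The first iteration can be computed in $kN\,Q(1)\,\mathrm{poly}(D,1/\tau,\log N)$ operations so that every query satisfies*

$$|\hat m(x)-m(x)|\le\tau\min\{1,\ |m(x)|,\ s_k(x)\}. \tag{7}$$

*(ii) For $T,L\ge1$, one can perform $T$ iterations $x\leftarrow\hat m(x)$ in $kN\,Q(N^{-3}/F)\,F$ operations, where $F=\mathrm{poly}(D,T,L,1/\tau,\log N)$. In each iteration, every current query satisfies (7) with $2^{-L}$ added on the right. This extra term is absent if $L\ge(\operatorname{diam}X_R)^2$.*

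**Proof:** Consider one call of Algorithm 1 on $\nu$-deep queries, and write $\Delta_z=m(x)-m(z)$.

If $x\in A$ and $|m(x)|\ge|m(z)|$, then (5) gives $|\hat m_z(x)|\ge(1-2\delta)|m(x)|-\beta$, so $x$ is removed. Each round thus halves $A$ with probability at least $1/2$. With high probability, Step 2 uses logarithmically many pivots.

If $z$ removes $x$, then $|m(z)|\le2|m(x)|+2\delta|\Delta_z|+4\beta$, and hence

$$|\Delta_z|\le4|m(x)|+6\beta .$$

Each pivot in Step 3 satisfies $|\Delta_z|\le s_k(x)$ with probability at least $1/k$. With high probability every query has such a pivot.

Let $z^*$ be the pivot selected in Step 4, and let $z$ be any other pivot used for $x$. By (5),

$$(1-\delta)|\Delta_{z^*}|-\beta\le(1+\delta)|\Delta_z|+\beta,$$

so $|\Delta_{z^*}|\le2|\Delta_z|+3\beta$. Applying (5) to $z^*$ gives

$$|\hat m(x)-m(x)|\le\tau\min\{1,|m(x)|,s_k(x)\}+3\beta .$$

For (i), take equality in (3), $\nu=1$ and $\beta=0$.

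For (ii), take $R=\Gamma'\sqrt{L+\ln(NDT/\tau)}$ and $\nu=(4NR^2)^{-3}$. Run Algorithm 1 with tolerance $\min(\tau,1/(16RT))$. For a large constant $\Gamma'$, condition (3) holds and $3\beta\le\min(2^{-L},1/(16RT))$.

Each step then has error at most $\eta=1/(8RT)$. By Lemma 1, a step multiplies the density at a query by at least $e^{-\eta^2/2}$. The densities start at 1 or more, so they stay above $1/2$. By Lemma 6 and induction, all queries remain $\nu$-deep.

Finally, $L\ge(\operatorname{diam}X_R)^2$ implies $R\ge\operatorname{diam}X_R$, so $\beta=0$ in that case. □

Table 1 follows by taking $k=1$ and substituting the three values of $Q$. For its last row, note that all queries stay within distance 1 of the convex hull of $X_R$.

The term $s_k$ in (7) has a consequence for convergence that (1) lacks. Under (1) alone, a query may keep moving at distance of order $\tau|x^*|$ from a mode $x^*$.

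**Corollary 1.** *Consider a successful run of Theorem 1(ii) with $L\ge(\operatorname{diam}X_R)^2$. Suppose that $|m(x)-x^*|\le\lambda|x-x^*|$ on a ball centered at $x^*$, where $\lambda(1+2\tau)<1$. Once this ball holds at least $N/k$ queries, their maximum distance to $x^*$ is multiplied by at most $\lambda(1+2\tau)$ in every remaining iteration.*

**Proof:** Let $b$ be that maximum distance. The exact means of these queries lie within $\lambda b$ of $x^*$, so each of the queries has $s_k(x)\le2\lambda b$. Apply (7) and use induction. □

Every nondegenerate mode has such a ball for small enough $\tau$, because the Jacobian of $m$ there is $\Sigma=I+\nabla^2\ln f$, with eigenvalues in $[0,1)$. Large clusters therefore approach exact modes geometrically. The corollary does not say that a query reaches the same mode as under exact MS.

## 3 Lower bounds and discussions

We now test which features of Theorem 1 are necessary. All instances below have bounded diameter. In this regime, Theorem 1 takes $kN\,\mathrm{polylog}\,N$ operations for fixed $\tau$ and polylogarithmic dimension.

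In *Hopcroft's problem* we are given $n$ points $a\in\mathbb Z^d$ and $n$ integer affine functions $g(a)=\langle a,b\rangle+c$, with $|a|,|b|,|c|\le W$ and $W\ge2$. We must decide whether $g(a)=0$ for some pair. For $d=2$ the best known exponent is $4/3$ (see Chan & Zheng, 2022).

*Orthogonal Vectors* (OV) is the case $a,b\in\{0,1\}^d$ and $c=0$. We use the OV conjecture in the following form: for $d=\lceil\log^2n\rceil$, randomized algorithms need $n^{2-o(1)}$ time. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Changing the kernel.** Let $K(x,y)=(1-|x-y|^2)_+$ be the Epanechnikov kernel, used as the weight in the mean as in Wang et al. (2007).

**Theorem 2.** *Fix $0<\tau<1$. Hopcroft's problem reduces in near-linear time to one Epanechnikov iteration with guarantee (1). The instance has $X_Q=X_R$, $N=6n$ points in $\mathbb R^{d+1}$, coordinates of $O(\log(nW))$ bits, diameter below 3, and $f\ge N/4$ at every query. Under the OV conjecture, such an iteration needs $N^{2-o(1)}$ time in dimension $O(\log^2N)$.*

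**Proof:** Assume $n$ is large. Let $\theta$ be the largest power of two not exceeding $n^{-2}W^{-4}$. For each $a$, include $x_a=(0,\theta^2a)$ and $-x_a$. For each $g$, include the four points

$$y=\Big(s\big(1-\tfrac12\theta^2|b|^2-\theta^3(c+j)\big),\ \theta b\Big),\qquad(s,j)=(1,1),\,(1,-1),\,(-1,0),\,(-1,0).$$

The data form three groups of $2n$ points, within $o(1)$ of $-e_1$, $0$ and $e_1$. This gives the diameter and density bounds. Expanding,

$$1-|x_a-y|^2=2\theta^3(g(a)+j)+O(\theta^4W^4),$$

and therefore

$$K(x_a,y)\,y=2\theta^3s\,(g(a)+j)_+\,e_1+O(\theta^4W^4).$$

For an integer $t$, the quantity $(t+1)_++(t-1)_+-2t_+$ equals 1 if $t=0$ and 0 otherwise. Each pair $\pm x_{a'}$ contributes $4\langle x_a,x_{a'}\rangle x_{a'}=O(\theta^6W^3)$ to the numerator. If $I(a)$ counts the functions vanishing at $a$, then

$$f(x_a)\,m(x_a)=2\theta^3\big(I(a)\,e_1+O(1/n)\big).$$

Thus $|m(x_a)|\ge\theta^3/(4n)$ when $I(a)\ge1$, and $|m(x_a)|=O(\theta^3/n^2)$ otherwise. Guarantee (1) distinguishes these cases. □

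On these instances, uniform sampling approximates every density with fixed relative error, and every mean with fixed additive error, in near-linear time. The difficulty lies in the relative error of the numerator. Taking $d=2$ also shows that an exponent below $4/3$ in three dimensions would improve the exponent for Hopcroft's problem on integer inputs of polynomial size.

**Strengthening the guarantee.** We return to the Gaussian kernel. The next proof takes linear combinations of rescaled OV instances, an idea used by Alman et al. (2020).

**Theorem 3.** *Assume the OV conjecture, and fix $0<\tau<1$ and $0<\alpha\le1$. Consider one Gaussian iteration with $X_Q=X_R$ in the ball of radius 2, with polylogarithmic dimension and bit length. Allow an additional error $2^{-L}$, for a suitable $L=\mathrm{polylog}\,N$.*

*(a) Relative error $\tau$ in every coordinate of every mean needs $N^{2-o(1)}$ time.*

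*(b) For $k=\lceil N^\alpha\rceil$, error $\tau s_k(x)$ at every query needs $(kN)^{1-o(1)}$ time.*

**Proof:** Take an OV instance. Put $\gamma=1/(2d^2)$ and $\theta=3^{-d}/2$, and let

$$\Pi(w)=\prod_{j=1}^d(e^{\gamma j}-w)=\sum_{l=0}^d\pi_lw^l .$$

Then $|\pi_l|\le3^d$ and $\Pi(1)\ge\gamma^d$. For all $a$, $b$ and $0\le l\le d$, include the points

$$x_a=(0,\ a/\sqrt d,\ 0),\qquad y_{b,l}=\big(\theta\pi_l,\ lb/(2d^{3/2}),\ \xi_{b,l}\big),$$

where $\xi_{b,l}$ is chosen so that $|y_{b,l}|=1$. The first coordinate of $f(x_a)m(x_a)$ is

$$e^{-(1+|x_a|^2)/2}\,\theta\sum_b\Pi\big(e^{\gamma\langle a,b\rangle}\big).$$

Only vectors $b$ orthogonal to $a$ contribute. The first coordinate of $m(x_a)$ is therefore zero if there is no such $b$, and at least $\theta\gamma^d/(eN)$ otherwise.

Within a bounded ball, moving every point by at most $\eta$ changes every mean by $O(\eta)$. Rounding to $O(d\log d+\log N)$ bits thus preserves the gap, as does an additive error $2^{-L}$ with $L$ of the same order. This proves (a).

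For (b), set $N=2n(d+1)$ and keep all the points $y_{b,l}$. Include only $\lfloor k/4\rfloor$ of the points $x_a$, or all of them if there are fewer. Repeat each $\lceil N/k\rceil$ times, and pad with copies of the origin. Then $s_k(x_a)=0$, so one call decides orthogonality for every included $a$. Hence $O(1+n/k)$ calls solve OV. A running time of $(kN)^{1-c}$ with $c>0$ would solve it in $n^{2-c+o(1)}$ time. □

**Summary of the comparison.** In the experiments of Wang et al., the Epanechnikov kernel was always faster than the Gaussian. In the worst case, at bounded diameter and under the OV conjecture, the order is reversed: Gaussian MS is near-linear and Epanechnikov MS is essentially quadratic. Their choice to bound the error in a norm also matters, since the coordinatewise version is hard even for the Gaussian.

## 4 Conclusions

For Gaussian MS started at the data, relative error in the signed mean vector reduces to approximate positive summation. A covariance matrix absorbs the severe cancellation, and logarithmically many exact pivots serve all queries. Additional pivots make the error proportional to the current radius of a cluster.

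These results are asymptotic. We have not optimized the polynomial factors, analyzed rounding or run experiments. Two questions remain open: whether later iterations can match the exponent of the first, and whether other analytic kernels, such as the Cauchy kernel, admit a similar reduction.
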